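# Message compression for two receivers and the role of answer length in parallel repetition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender who knows the side information of two receivers helps them produce outputs with a prescribed joint distribution, using randomness common to all three. We study how far the i.i.d. rate of this task can fall below its one-shot cost. Let $s$ be the output length, and let $L$ be a smooth max divergence that characterizes the one-shot cost at constant error. For independent side information the rate is $\Omega(L(L+\log s)/s)$. This order is attained for $L$ between $1$ and a constant fraction of $s$, so direct sum fails by an unbounded factor. For correlated side information the rate is $\Omega(L^2/s)$, and we construct tasks of rate $O(1/s)$ whose $L$, at a small constant error, is bounded away from zero.

The same arguments close the logarithmic gap between Raz's parallel repetition theorem and the example of Feige and Verbitsky. For two-prover games with answer length $s$ and value at most $1-\varepsilon$, where $\varepsilon$ is a sufficiently small constant, the slowest decay under $n$ repetitions is $2^{-\Theta(n/s)}$ for large $n$. For games with independent questions it is $2^{-\Theta(n\log s/s)}$.

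## 1 Introduction

Message compression is the standard route to direct sum theorems in communication complexity [6, 12]. With one sender and one receiver, a message of i.i.d. rate $I$ can be sent in one shot with $O(I+1)$ bits and constant error. Handling many instances together therefore saves little.

Anshu, Jain and Warsi [1] developed compression protocols for networks, motivated by the corresponding multi-party questions (see also [3]). Their Task 5 has one sender and two receivers with side information. We ask how much can be saved on this network by handling many instances together. The answer depends on the length of the outputs, and on whether the side information is correlated.

The question is closely tied to parallel repetition. Raz [14] proved that a two-prover game with answer length $s$ and value bounded away from $1$ has $n$-fold value $2^{-\Omega(n/s)}$. The factor $1/s$ also appears in later proofs [5, 11], including the one for independent questions [4]. Feige and Verbitsky [9] gave games whose $n$-fold value is $2^{-O(n\log s/s)}$. We know of no earlier result that closes this gap.

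Two techniques are used below.

- *Convex split of the answers.* Proofs of parallel repetition condition on the answers in a few coordinates, and must stop before these answers reveal much about the other questions. We hide one receiver's answers in a list of resampled copies, using the convex-split idea of [1, 2]. For independent questions, this lets us condition on a factor of order $\log s$ more coordinates.
- *Unordered answers.* In [9], an answer lists the questions of all $n$ copies, at $\Theta(\log n)$ bits each. We keep the relative order of two questions only when they are close in a bounded-degree graph, which costs $O(1)$ bits each. The work lies in choosing the graph so that a single copy stays hard.

### Our results

**Task: One sender and two receivers with common randomness.** Fix a distribution $p=p_{YZMN}$ on finite sets. Bob holds $Y$, Charlie holds $Z$, and Alice holds both. Alice sends one fixed-length message to each receiver. They output $\hat M$ and $\hat N$, and the error is $\frac12\|p-p_{YZ\hat M\hat N}\|_1$. All three share a random string.

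This is Task 5 of [1] with $X=(Y,Z)$, except that the shared randomness there is only pairwise. Let $\mathrm{Opt}^\varepsilon(p)$ be the least total communication at error $\varepsilon$, and let
$$\mathrm{Rate}(p)=\sup_{\varepsilon>0}\ \limsup_{n\to\infty}\tfrac1n\mathrm{Opt}^\varepsilon(p^n).$$
The task has *output length* $s$ if $s\ge\max\{2,\log|\mathcal M||\mathcal N|\}$. Logarithms are binary.

A distribution is *local* if the receivers can produce it from $(Y,Z)\sim p_{YZ}$ and shared randomness, with no messages. Define
$$\mathrm E_\kappa(P\|Q)=\sum_\omega\big(P(\omega)-2^\kappa Q(\omega)\big)_+,$$
$$\mathrm L^\varepsilon(P)=\min\{\kappa\ge0:\ \mathrm E_\kappa(P\|Q)\le\varepsilon\text{ for some local }Q\}.$$
Standard arguments show that this quantity governs the one-shot cost.

**Theorem 1 (One-shot cost).** For $\varepsilon\in(0,1)$,
$$\mathrm L^\varepsilon(p)\le\mathrm{Opt}^\varepsilon(p),\qquad \mathrm{Opt}^{2\varepsilon}(p)\le2\left\lceil \mathrm L^\varepsilon(p)+\log\tfrac1\varepsilon\right\rceil.$$

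**Theorem 2 (Converse for the rate).** For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $p$ have output length $s$, and put $L=\mathrm L^\varepsilon(p)$.

(a) $\mathrm{Rate}(p)\ge cL^2/s$.

(b) If $Y$ and $Z$ are independent, then $\mathrm{Rate}(p)\ge cL(L+\log s)/s$.

**Theorem 3 (Optimality of the converse).** There are absolute constants $\varepsilon_0,K>0$ for which the following tasks of output length $s$ exist.

(a) For every $s\ge K$, a task with $\mathrm L^{\varepsilon_0}(p)\ge\varepsilon_0$ and $\mathrm{Rate}(p)\le K/s$.

(b) For every integer $L\ge1$ and every $s\ge KL$, a task with independent $Y,Z$, with $\mathrm L^{1/2}(p)\ge L$ and $\mathrm{Rate}(p)\le KL(L+\log s)/s$.

Thus the one-shot cost can be arbitrarily large while the rate is arbitrarily small. For correlated side information, Theorem 2(a) is tight when $L$ and $\varepsilon$ are small constants, and when $\log s\le L\le s/K$ and $\varepsilon\le1/2$. We do not determine the optimal order for $1\ll L\ll\log s$.

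The main contributions are Theorems 2(b) and 3(a). Theorem 2(a) is a sampling version of the bound of Braverman and Garg [5]. Theorem 3(b) uses the game of [9], extended to small values as in [5].

### Applications of our results

In a two-prover game $\mathcal G$, Bob and Charlie receive questions $(Y,Z)$ and answer without communicating. A predicate of the questions and answers decides whether they win. The best winning probability is $\mathrm{val}(\mathcal G)$. In $\mathcal G^n$ they must win $n$ independent copies. Answer length is defined like output length, and a game is *free* if its questions are independent.

**Theorem 4 (Parallel repetition).**

(a) There are absolute constants $\varepsilon_1,K>0$ such that, for every $s\ge K$, some game of answer length $s$ satisfies
$$\mathrm{val}(\mathcal G)\le1-\varepsilon_1\qquad\text{and}\qquad\mathrm{val}(\mathcal G^n)\ge3^{-\lceil Kn/s\rceil}\quad\text{for all }n.$$

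(b) For every $\varepsilon\in(0,1)$ there is $c>0$ such that every free game of answer length $s$ and value $2^{-L}\le1-\varepsilon$ satisfies
$$\mathrm{val}(\mathcal G^n)\le2^{-cnL\min\{1,\,(L+\log s)/s\}}\quad\text{for all }n.$$

Part (a) shows that the dependence on $s$ in Raz's theorem cannot be improved. Part (b) improves it for free games, and matches the example of [9].

### Organization

Section 2 collects the facts we need. Section 3 proves Theorems 1, 2, 3(b) and 4(b). Section 4 constructs the game behind Theorems 3(a) and 4(a). Appendix A contains the deferred proofs.

## 2 Preliminaries

We write $\mathrm D$ for relative entropy and $\mathrm I$ for mutual information. Conditional divergences are averaged over the conditioning variables. The distance between distributions is half their $\ell_1$ distance, which is at most $\sqrt{\mathrm D}$ by Pinsker's inequality.

We have $\mathrm E_\kappa(P\|Q)=\mathbb E_P(1-2^\kappa Q/P)_+$. This equals the distance when $\kappa=0$, and does not increase when variables are discarded. For nonnegative numbers $x_i$,
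$$\Big(1-\prod_i x_i\Big)_+\le\sum_i(1-x_i)_+.\tag{1}$$

Facts 1–4 are proved in Appendix A.

**Fact 1.** If $\mathrm D(P\|Q)\le\delta$, then $\mathrm E_\kappa(P\|Q)\le\varepsilon$ for $\kappa=2\delta/\varepsilon^3$.

**Fact 2 (Convex split; cf. [1, 2]).** Suppose $\mathrm I(Y:\alpha\mid\Theta)\le\mu$. Form a list of length $r$ by putting $\alpha$ at a uniformly random position and filling the other positions with independent samples of $P_{\alpha|\Theta}$. For every $\tau>0$, the law of $(\Theta,Y,\text{list})$ is within distance
$$(\mu+1)/\tau+\sqrt{2^\tau/r}$$
of $P_\Theta\,P_{Y|\Theta}\,P_{\alpha|\Theta}^{\,r}$.

**Fact 3 (Rejection sampling).** If a protocol of cost $C$ produces $Q$, and $\mathrm E_\kappa(p\|Q)\le\varepsilon$ with $\kappa\ge0$, then $\mathrm{Opt}^{2\varepsilon}(p)\le C+2\lceil\kappa+\log\frac1\varepsilon\rceil$.

The next fact is an instance of the passage from empirical to strong coordination discussed in [8].

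**Fact 4 (A random copy).** Run a protocol of cost $C$ on $n$ independent input pairs. Let $p$ be the law of the inputs and outputs of a uniformly random copy. Then $\mathrm{Rate}(p)\le C/n$.

**Fact 5 (Correlated sampling [11]).** Two parties holding distributions $P_1,P_2$ at distance $\Delta$ can sample from them with shared randomness so that, for every $\lambda$, both obtain $\lambda$ with probability at least $\min\{P_1(\lambda),P_2(\lambda)\}/(1+\Delta)$.

A graph has *expansion* $h$ if every set $\mathcal S$ of at most half its vertices has at least $h|\mathcal S|$ outgoing edges.

**Fact 6 (Kassabov [13]).** There are absolute constants $g_0,h_0>0$ such that every finite symmetric group has a set of at most $g_0$ generators whose Cayley graph has expansion $h_0$.

## 3 Proofs of our results

**Proof of Theorem 1.** Suppose a protocol of cost $C$ produces $\hat p$. Replacing its messages by uniform strings gives a local $Q$ with $\hat p\le2^CQ$. Hence $\mathrm E_C(p\|Q)$ is at most the error of the protocol. The second inequality is Fact 3 with $C=0$. ∎

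The next two lemmas share a setting. Let $(W,Y^n,Z^n)$ have law $P$, where $\gamma>0$ and
$$\mathrm D\big(P_{WY^nZ^n}\,\|\,P_W\times p_{YZ}^n\big)\le\gamma n.\tag{2}$$
Let $M^n$ be a function of $(W,Y^n)$ and $N^n$ a function of $(W,Z^n)$, with output length $s$ per copy. Let $\bar P$ be the law of a uniformly random copy. Assume that $n$ is sufficiently large in terms of $\gamma,s,\varepsilon$.

Both proofs use a parameter $\eta\in(0,\frac12]$. Put $k=\lfloor\eta n\rfloor$, order the copies at random, and choose $j$ uniformly from $\{0,\dots,k-1\}$. Let $S$ be the set of the first $j$ copies and $T$ the next copy. Copy $T$ has law $\bar P$. All information quantities below are conditioned on $(S,T)$.

**Lemma 1.** If $(Y^n,Z^n)\sim p_{YZ}^n$, then $\mathrm L^\varepsilon(\bar P)=O_\varepsilon(\gamma+\sqrt{\gamma s})$.

*Proof.* We use the dependency-breaking variables of [11, 14]. Let $\Omega_t$ consist of a fair coin together with $Y_t$ or $Z_t$, as the coin decides. Put
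$$\Pi_S=(W,Y_S,Z_S,M_S,N_S),\qquad\Lambda=(S,T,\Pi_S,\Omega_{S^c\setminus\{T\}}).$$
Given $\Omega_{S^c}$, the input pairs outside $S$ are independent, and $\Pi_S$ carries at most $\gamma n+ks$ bits of information about them. Therefore
$$\mathrm I(\Lambda:Z_T|Y_T)+\mathrm I(\Lambda:Y_T|Z_T)=2\,\mathrm I(\Pi_S:Y_TZ_T|\Omega_{S^c})\le4\gamma+4\eta s.\tag{3}$$

Let $\Psi(S)=\mathrm I(Y^n:Z^n|\Pi_S\Omega_{S^c})$, so that $\Psi(\emptyset)\le\gamma n$. For functions $f,g$, the chain rule gives
$$\mathrm I(A:B)\ge\mathrm I(f(A):g(B))+\mathrm I(A:B|f(A)g(B)).$$
Applying this for each value of the coin in $\Omega_T$ yields
$$\mathrm I(M_T:Z_TN_T|\Lambda Y_T)+\mathrm I(N_T:Y_TM_T|\Lambda Z_T)\le2\,\mathbb E[\Psi(S)-\Psi(S\cup\{T\})]\le\frac{2\gamma n}k.\tag{4}$$
The last step telescopes over $j$.

Write $(y,z,a,b)$ for the value of copy $T$, and set
$$x_1=\frac{P(\lambda|y)}{P(\lambda|y,z)},\qquad x_2=\frac{P(\lambda|z)}{P(\lambda|y,z)},\qquad x_3=\frac{P(a|y,\lambda)P(b|z,\lambda)}{P(a,b|y,z,\lambda)}.$$
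Take $\eta=\min\{\frac12,\sqrt{\gamma/s}\}$. By (3) and (4), each $\mathbb E\log(1/x_i)$ is at most some $\delta=O(\gamma+\sqrt{\gamma s})$. With $\kappa=2\delta/\varepsilon^3$, Fact 1 gives $\mathbb E(1-2^\kappa x_i)_+\le\varepsilon$.

Let the receivers apply Fact 5 to $P_{\Lambda|y}$ and $P_{\Lambda|z}$, whose distance we call $\Delta$. They then answer according to $P(a|y,\lambda)$ and $P(b|z,\lambda)$. The resulting law $Q$, with Bob's $\lambda$ included, satisfies
$$Q/P\ge\min\{x_1,x_2\}\,x_3/(1+\Delta).$$
The term $\mathbb E(1-2^\kappa/(1+\Delta))_+$ vanishes if $\kappa\ge1$. Otherwise it is at most $\mathbb E\Delta\le2\sqrt\delta\le2\varepsilon$. By (1), $\mathrm L^{5\varepsilon}(\bar P)\le3\kappa$. Rescaling $\varepsilon$ proves the lemma. ∎

**Lemma 2.** Suppose $p_{YZ}=p_Y\times p_Z$, and let $L=\mathrm L^\varepsilon(\bar P)$. Then (2) alone implies
$$\gamma=\Omega_\varepsilon\big(L\min\{1,(L+\log s)/s\}\big).$$

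*Proof.* Let $\alpha=(Y_S,M_S)$ and $\Theta=(S,T,W,Z^n)$. Form the list $\vec\alpha$ of Fact 2, with $\alpha$ at position $J\in[r]$. Given $\Theta$, the list is i.i.d. and independent of $J$. Put $\Lambda=(S,T,W,\vec\alpha)$. We need three estimates.

First, $J$ is independent of $(\Lambda,Z^n)$, and the added list entries are independent of $Y^n$ given $\Theta$. Hence
$$
\begin{aligned}
\mathrm I(Y_TM_T:Z_TN_T|\Lambda)&\le\mathrm I(Y_TM_T:Z^n|\Lambda J)\\
&\le\mathrm I(Y_TM_T:Z^n|W\alpha)\le\frac{\mathrm I(Y^n:Z^n|W)}k\le\frac{2\gamma}\eta .
\end{aligned}\tag{5}
$$
The third inequality is the chain rule, averaged over $j$.

Second, conditional independence of the list entries gives $\mathrm I(Z^n:\vec\alpha|W)\le r\,\mathrm I(Z^n:\alpha|W)\le r\gamma n$. Relative entropy from a product distribution is superadditive, and $T$ is uniform on at least $n/2$ copies given $S$. So
$$\mathrm D(P_{Z_T|\Lambda}\|p_Z)\le2(r+1)\gamma.\tag{6}$$

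Third, (2) gives $\mathrm D(P_{Y^n|WZ^n}\|p_Y^n)\le\gamma n$, and $M_S$ has at most $ks$ bits. The chain rule and superadditivity give
$$\mathrm D(P_{Y_T|\Theta}\|p_Y)\le2\gamma,\qquad \mathrm D(P_{Y_T|\Theta\alpha}\|p_Y)\le2\gamma+2\eta s.\tag{7}$$

Consider the local strategy $Q=P(\lambda)p_Y(y)p_Z(z)P(a|y,\lambda)P(b|z,\lambda)$. It satisfies
$$\frac QP=\frac{P(y,a|\lambda)P(z,b|\lambda)}{P(y,a,z,b|\lambda)}\cdot\frac{p_Z(z)}{P(z|\lambda)}\cdot\frac{p_Y(y)}{P(y|\lambda)}.\tag{8}$$

Take first $r=1$ and $\eta=\min\{\frac12,\sqrt{\gamma/s}\}$. Equations (5)–(8) bound $\mathrm D(P\|Q)$, and Fact 1 gives
$$L=O_\varepsilon(\gamma+\sqrt{\gamma s}).\tag{9}$$
Thus $\gamma=\Omega_\varepsilon(\min\{L,L^2/s\})$. It remains to show that
$$L=O_\varepsilon(\gamma s/\log s).\tag{10}$$
We may enlarge $s$ to any constant depending on $\varepsilon$. If $\gamma>s^{-3/4}$, then (9) gives $L=O_\varepsilon(\gamma s^{7/8})$, which implies (10).

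Suppose $\gamma\le s^{-3/4}$, and take
$$r=\lceil\sqrt s\,\rceil,\qquad\tau=\tfrac14\log s,\qquad\eta=\frac{\varepsilon\log s}{32s}.$$
By (6), $P_{Z_T\Lambda}$ is within $O(s^{-1/8})$ of $p_Z\times P_\Lambda$. By (7), Fact 2 applies with $\mu=2\gamma+2\eta s$. Together with the first bound in (7), it shows that $P_{Y_T\Lambda}$ is within
$$\frac{2\gamma+2\eta s+1}{\tau}+s^{-1/8}+\sqrt{2\gamma}=\frac\varepsilon4+o(1)$$
of $p_Y\times P_\Lambda$, as $s\to\infty$. For large $s$ the two distances sum to at most $\varepsilon/2$.

These distances are the expectations of $(1-x)_+$ for the last two factors $x$ in (8). Apply Fact 1 to the first factor, with error $\varepsilon/2$, and combine using (1). This gives $L=O_\varepsilon(\gamma/\eta)$, which is (10). ∎

**Proof of Theorem 2.** Fix $\gamma>\mathrm{Rate}(p)$. For large $n$ there is a protocol for $p^n$ with cost at most $\gamma n$ and error at most $\varepsilon/2$. Let $W$ contain the messages and all randomness used by the receivers. Then (2) holds. Also $\bar P$ is within $\varepsilon/2$ of $p$, so $L\le\mathrm L^{\varepsilon/2}(\bar P)$. Uniformly random outputs show that $L\le s$. Lemmas 1 and 2 now give (a) and (b). ∎

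**Proof of Theorem 4(b).** Write $\mathrm{val}(\mathcal G^n)=2^{-\gamma n}$ and fix an optimal deterministic strategy. By playing it on many disjoint blocks, we may make $n$ as large as needed while keeping the winning probability $2^{-\gamma n}$.

Let $P$ be the law conditioned on winning every copy, with $W$ constant. Then (2) holds, and $\bar P$ is supported on winning tuples. For $\kappa=\mathrm L^{\varepsilon/2}(\bar P)$ we get $1-\varepsilon/2\le2^{\kappa-L}$. Since $(1-\varepsilon/2)^2\ge2^{-L}$, it follows that $\kappa\ge L/2$. Apply Lemma 2. ∎

**Proof of Theorem 3(b).** Let $d=L+2$ and $q=(16n^22^d)^2$, with $n$ chosen below. Pick a uniformly random function $f:[q]^n\times[q]^n\to[2^d]$.

The questions $y,z\in[q]$ are uniform and independent. Bob answers $(t,u,w)\in[n]\times[q]^n\times[2^d]$, and Charlie answers $(t',v)\in[n]\times[q]^n$. They win if
$$t=t',\qquad u_t=y,\qquad v_t=z,\qquad w=f(u,v).$$
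The answer length is $s_1\le5n\log q$.

Fix a deterministic strategy. For each $(u,v)$, count the winning question pairs on which $u$ and $v$ are answered. These counts are independent and lie in $[0,n]$. Their total mean is at most $2^{-d}q^2$. By Chernoff's bound, the strategy wins more than a $2^{1-d}$ fraction of pairs with probability at most $\exp(-2^{-d}q^2/3n)$.

There are $2^{s_1q}$ strategies, and $q/\log q\ge16n^22^d$. A union bound gives an $f$ for which the value is at most $2^{1-d}$.

On $n$ copies, Alice sends $w=f(Y^n,Z^n)$ to Bob. In copy $t$ the answers are $(t,Y^n,w)$ and $(t,Z^n)$. Let $p$ be the law of a random copy. It always wins, so $\mathrm L^{1/2}(p)\ge d-2=L$. By Fact 4, $\mathrm{Rate}(p)\le d/n$. Finally, $s_1=O(n(d+\log n))$, so we can take $n=\Theta(s/(L+\log s))$ with $s_1\le s$. ∎

## 4 Optimality of the converse for correlated side information

**Theorem 5.** There is an absolute constant $\varepsilon_1\in(0,\frac12)$ such that, for every sufficiently large $n$, some game $\mathcal G$ with answer length $O(n)$ has the following properties.

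1. $\mathrm{val}(\mathcal G)\le1-\varepsilon_1$.
2. With one bit from Alice to Bob, the receivers can win $n$ copies simultaneously with probability at least $1-\varepsilon_1/2$.

Each answer will describe $n$ particles on a graph, one of which sits at the question. A parity condition forces a second particle to imitate this one. Local gadgets make the imitation precise, and expansion shows that it cannot be sustained.

The construction draws on three older ideas: the saving from forgetting the order of a list [15], words with partially commuting letters [7], and gadgets that admit no homomorphisms to one another [10].

### 4.1 Gadgets

Let $\Gamma$ be the cube $\mathbb F_2^6$ with each $x$ identified with $x+\mathbf 1$. It is bipartite, with $32$ vertices, $96$ edges and diameter $3$. Let $F(e)=1$ for edges in direction $1$, and $F(e)=0$ otherwise.

A closed walk is *twisted* if its $F$-sum is odd. This happens exactly when it lifts to a walk between antipodal points of the cube, so twisted walks have length at least $6$. Let $C$ be the twisted cycle that starts at $0$ and uses directions $1,\dots,6$ in order. Deleting the edges of $C$ leaves $\Gamma$ connected, because each of them lies in a square containing no other edge of $C$.

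**Lemma 3.** A graph homomorphism $\phi:\Gamma\to\Gamma$ for which $\phi(C)$ is twisted is an automorphism.

*Proof.* Squares generate the cycle space of the cube, and their images are untwisted. So $\phi$ lifts to a homomorphism $\tilde\phi$ of the cube to itself. The sum $\tilde\phi(x)+\tilde\phi(x+\mathbf 1)\in\{0,\mathbf 1\}$ is the same at adjacent points. It equals $\mathbf 1$ because $\phi(C)$ is twisted. For all $x,y$, with $d$ the Hamming distance,
$$6\le d(\tilde\phi x,\tilde\phi y)+d(\tilde\phi y,\tilde\phi(x+\mathbf 1))\le d(x,y)+d(y,x+\mathbf 1)=6.$$
Hence $\tilde\phi$ is an isometry, and $\phi$ is an automorphism. ∎

A *gadget* has vertex set $V(\Gamma)\times[q]$, with one class for each vertex of $\Gamma$. Over each edge of $C$ it has a complete bipartite graph. Over each of the other $90$ edges it has a bipartite graph with no isolated vertex.

To *link* two gadgets, we add all edges between them that lie over edges of $C$. A gadget, or a linked pair, has diameter at most $9$. Indeed, every vertex is within distance $3$ of the part over $C$, and that part has diameter at most $3$. Every graph built from gadgets and links projects to $\Gamma$ and inherits $F$.

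A *hexagon* is a six-cycle that projects onto $C$. In a gadget or linked pair, any hexagon can be turned into any other by changing one vertex at a time. Each change adds a four-cycle modulo $2$. Hence a homomorphism into a graph over $\Gamma$ maps either all hexagons or none to twisted walks. In the first case we call it *twisting*.

**Lemma 4.** For every $m$ there are gadgets $H_1,\dots,H_m$ with the following property. If $H_{-i}$ consists of all gadgets other than $H_i$, linked pairwise, then there is no twisting homomorphism $H_i\to H_{-i}$.

*Proof.* Include each possible edge not over $C$ independently with probability $q^{-1/2}$. The following hold with probability tending to $1$ as $q\to\infty$.

- None of the bipartite graphs has an isolated vertex.
- No gadget has a *section*, meaning a copy of $\Gamma$ with one vertex in each class. The expected number of sections per gadget is $q^{32-45}$.
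- For every homomorphism $\phi:H_i\to H_{-i}$ and every edge of $\Gamma$, at most $q^2/100$ of the vertex pairs over that edge are mapped to non-edges.

For the last item, fix $H_{-i}$. A vertex map that violates the bound is a homomorphism with probability at most $e^{-q^{3/2}/100}$, and there are at most $(32mq)^{32q}$ vertex maps.

Since $\Gamma$ is connected without the edges of $C$, a section of $H_{-i}$ would lie inside one gadget. So $H_{-i}$ has no section.

Suppose $\phi$ is twisting, and choose a random vertex in each class of $H_i$. With probability at least $1-90/100$, all $96$ pairs over edges of $\Gamma$ are mapped to edges. This gives a homomorphism $\Gamma\to H_{-i}$ under which $C$ is twisted. By Lemma 3 its image is a section, a contradiction. ∎

### 4.2 The question graph

Let $\mathcal B$ consist of $g=2g_0$ cycles of length $12$ that share one node. Assign distinct gadgets $H_i$ from Lemma 4 to the nodes $i$ of $\mathcal B$. These choices do not depend on $n$.

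Let $|\mathcal U|=4n$ and $|\mathcal V|=4n^2$. Take generators $\pi_1,\dots,\pi_g$ of $\mathrm{Sym}(\mathcal U)\times\mathrm{Sym}(\mathcal V)$ by applying Fact 6 to each factor, padding with the identity if necessary.

For a set $\mathcal X$ on which this group acts, define a cover $\mathcal B[\mathcal X]$ of $\mathcal B$. Its nodes are pairs $(i,x)$, and we call $i$ the *type* of the node. Crossing one designated edge of the $j$-th cycle applies $\pi_j$ to $x$, or $\pi_j^{-1}$ in the reverse direction. All other edges keep $x$ fixed.

If the action is transitive, then $\mathcal B[\mathcal X]$ has expansion $h$, for an absolute constant $h>0$. This is because the Cayley graph of the group is a Cartesian product of two expanders, its Schreier graphs inherit its expansion, and $\mathcal B[\mathcal X]$ is a bounded subdivision of a bounded-degree Schreier graph.

Let $G[\mathcal X]$ be obtained by replacing each node of type $i$ by a copy of $H_i$, and linking the gadgets of adjacent nodes.

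**Lemma 5.** The image of a twisting homomorphism $H_i\to G[\mathcal X]$ meets the gadget of exactly one node of type $i$, which we call its *anchor*. If $i,i'$ are adjacent and the homomorphism is defined on the linked pair $H_i,H_{i'}$, then the two anchors are adjacent.

*Proof.* If the image avoided type $i$, identifying gadgets of equal type would give a twisting homomorphism to $H_{-i}$. So an anchor exists.

The image has diameter at most $9$, while distinct nodes of equal type are at distance at least $12$. So the anchor is unique. For a linked pair, the neighbour of type $i'$ of the first anchor is within distance $10$ of the second anchor, and therefore equals it. ∎

Put $\hat G=G[\mathcal U\times\mathcal V]$ and $G=G[\mathcal U]$. Both are bipartite and have bounded degree, and $G$ has $O(n)$ vertices. Write $\bar y$ for the image in $G$ of a vertex $y$ of $\hat G$.

### 4.3 The game

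The questions $(y,z)$ are the ends of a uniformly random edge of $\hat G$. Bob always gets the end in a fixed side of the bipartition. Two vertices of $G$, or of $\hat G$, are *close* if their distance is at most $60$.

A *configuration* for the question $y$ consists of the following data, up to renaming the particles.

- There are $n$ particles, each with a *position* in $G$.
- Every pair of particles with close positions is oriented, and this orientation has no directed cycle.
- Every particle whose position is close to $\bar y$ has a *full position*, which is a vertex of $\hat G$ above its position.

We require that exactly one full position is close to $y$, and that it equals $y$. Its particle is *marked*. We also require that at most $K_1n$ pairs of particles have close positions, for a constant $K_1$ fixed below.

A configuration can be described with $O(n)$ bits. The multiset of positions takes $n+|V(G)|$ bits, and the orientations take $K_1n$ bits. Each vertex holds $O(\sqrt n)$ particles, so the full positions take $O(\sqrt n\log n)$ bits.

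Each receiver answers with a configuration for his question, and Bob adds a bit $w$. A *matching* is a bijection between their particles such that:

- matched particles have adjacent positions;
- matched particles have adjacent full positions whenever both have one;
- orientations agree on every pair that is oriented in both configurations.

The receivers win if, for some matching, the sum of $F$ over its $n$ edges in $G$ equals $w$ modulo $2$.

Every matching pairs the two marked particles. Indeed, the partner of Bob's marked particle has position within distance $2$ of $\bar z$. It therefore has a full position, which is within distance $2$ of $z$.

**Proof of Theorem 5.** We first bound the value, by an argument that does not depend on $K_1$.

Suppose a deterministic strategy wins with probability greater than $1-\varepsilon_1$. Fix a witnessing matching on each winning edge. Let $\hat{\mathcal B}=\mathcal B[\mathcal U\times\mathcal V]$, and let $\nu$ be its number of nodes.

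The *window* of an edge of $\hat{\mathcal B}$ is the corresponding linked pair of gadgets. Call the edge *good* if the strategy wins on every edge of its window, and *bad* otherwise. The graph $\hat G$ has $O(\nu)$ edges, each in $O(1)$ windows. So for a small enough absolute constant $\varepsilon_1$, fewer than $h\nu/4$ edges are bad.

*Step 1: particles can be followed throughout a good window.* Compose the matchings along a closed walk of length at most $19$ in the window. This gives a permutation $\sigma$ of the particles at the starting question.

Suppose $\sigma a\ne a$. The particles $a$ and $\sigma a$ start within distance $19$ of each other, so they stay within distance $57$ along the walk. Their orientation is therefore preserved: $a\to\sigma a$ holds exactly when $\sigma a\to\sigma^2a$ does. Following the orbit of $a$ contradicts acyclicity. Hence $\sigma$ is the identity.

Identify particles along a breadth-first tree of the window. The tree has depth at most $9$, so the matchings on all remaining edges respect this identification. Each particle thus defines a homomorphism from the window to $G$. Its restriction to a gadget depends only on the matchings inside that gadget. Call the particle twisting if its homomorphism is twisting.

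*Step 2: some unmarked particle is twisting.* Add the winning equations around a hexagon. Each of Bob's three bits appears twice, so the number of twisting particles is even. The marked particle follows the projection $\hat G\to G$, which is twisting. So every good window has another twisting particle.

*Step 3: twisting particles stay near the question in $G$.* Delete the bad edges from $\hat{\mathcal B}$. By expansion, the components of size at most $\nu/2$ contain fewer than $\nu/2$ nodes in total. So there is a component $\mathcal Z$ with more than $\nu/2$ nodes.

For a node $(i,u,v)\in\mathcal Z$, consider the set of all $u'\ne u$ such that $(i,u')$ is the anchor of a twisting particle on its gadget. By Lemma 5, crossing a good edge carries this set bijectively to the set at the other end, using the permutation of that edge. So these sets have a common size $k\le n$ throughout $\mathcal Z$.

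Together they form a set $\mathcal S$ of $k|\mathcal Z|$ nodes in $\mathcal B[\mathcal O]$, where
$$\mathcal O=\{(u,v,u')\in\mathcal U\times\mathcal V\times\mathcal U:\ u'\ne u\}.$$
The action on $\mathcal O$ is transitive. The set $\mathcal S$ has at most half of the nodes, since $k\le(4n-1)/2$.

Every edge leaving $\mathcal S$ lies over a bad edge, and at most $2k$ of them lie over each bad edge. If $k>0$, then $\mathcal S$ has fewer than $kh\nu/2<h|\mathcal S|$ outgoing edges, contrary to expansion. Hence $k=0$. Every twisting particle at $(i,u,v)\in\mathcal Z$ therefore has anchor $(i,u)$.

*Step 4: they stay near the question in $\hat G$.* Take a good window in $\mathcal Z$. By Step 3 and the diameter bound, at each question $y$ of the window every twisting particle is within distance $18$ of $\bar y$. It therefore has a full position throughout the window. These full positions define a twisting homomorphism into $\hat G$, whose anchor at $(i,u,v)$ has the form $(i,u,v')$.

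Repeat the argument of Step 3 with the transitive set $\{(u,v,v'):v'\ne v\}$. It gives $v'=v$. The full position of every twisting particle is then within distance $18$ of the question, so that particle is marked. This contradicts Step 2, and proves property 1.

*Many copies.* Let $(y_t,z_t)_{t\le n}$ be independent question pairs. Alice sends
$$w=\sum_tF(y_tz_t)\bmod2.$$
In every copy, Bob places particle $j$ at $\bar y_j$, orients close pairs by increasing index, and appends $w$. He uses $y_j$ as the full position when one is required. Charlie forms his configurations from the $z_j$ in the same way. If these are valid configurations, the identity matching wins every copy. A receiver whose configuration is invalid gives a default answer.

Each vertex of $G$ occurs as a position with probability $O(1/n)$, so the expected number of close pairs is $O(n)$. Choose $K_1$ so that both receivers meet the bound $K_1n$ with probability at least $1-\varepsilon_1/4$.

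The graph $\hat G$ has $\Theta(n^3)$ vertices and bounded degree. So the probability that two questions of one receiver are close in $\hat G$ is $O(1/n)$. Outside these two failure events, every configuration is valid, with particle $t$ marked in copy $t$. This proves property 2 for large $n$. ∎

**Proof of Theorems 3(a) and 4(a).** Apply Theorem 5 with block size $n_0=\Theta(s)$, chosen so that the answer length is at most $s$.

Let $p$ be the law of a random copy in the one-bit protocol. Fact 4 gives $\mathrm{Rate}(p)\le1/n_0$. Under $p$ the game is won with probability at least $1-\varepsilon_1/2$. If $\mathrm E_\kappa(p\|Q)\le\varepsilon_1/4$ for a local $Q$, then
$$2^\kappa(1-\varepsilon_1)\ge1-3\varepsilon_1/4,$$
so $\kappa\ge\varepsilon_1/4$. This is Theorem 3(a) with $\varepsilon_0=\varepsilon_1/4$.

Without Alice, Bob guesses her bit. A block of $n_0$ copies is then won with probability at least $\frac12(1-\varepsilon_1/2)\ge\frac13$. Playing disjoint blocks, and padding the last with questions drawn from shared randomness, gives $\mathrm{val}(\mathcal G^n)\ge3^{-\lceil n/n_0\rceil}$. ∎

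## A Deferred proofs

**Proof of Fact 1.** The negative part of $\log(P/Q)$ has $P$-expectation at most $1$. So for $\tau>0$,
$$\Pr_P[\log(P/Q)>\tau]\le(\mathrm D(P\|Q)+1)/\tau.\tag{11}$$
If $\delta\le\varepsilon^2$, use Pinsker's inequality. Otherwise (11) gives $\mathrm E_\kappa(P\|Q)\le(\delta+1)/\kappa\le\varepsilon$. ∎

**Proof of Fact 2.** Let $\rho=P_{Y\alpha|\Theta}/(P_{Y|\Theta}P_{\alpha|\Theta})$. The likelihood ratio of the two laws is $\frac1r\sum_i\rho(Y,\alpha_i)$. Under the second law, its terms are i.i.d. with mean $1$ given $(\Theta,Y)$.

Split each term according to whether it exceeds $2^\tau$. By (11), the large part has mean at most $(\mu+1)/\tau$. The average of the small parts has conditional variance at most $2^\tau/r$. The triangle and Cauchy–Schwarz inequalities give the bound. ∎

**Proof of Fact 3.** Make all coins of the protocol public, and take $2^{\lceil\kappa+\log(1/\varepsilon)\rceil}$ independent copies of them. Alice computes the outputs for each copy and accepts it with probability $\min\{1,2^{-\kappa}p/Q\}$. She announces the first accepted copy to both receivers, or the first copy if none is accepted. The protocol is run with those coins.

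For each input, a copy is accepted with probability at most $2^{-\kappa}$. Summing the geometric series shows that the resulting law is pointwise at least $(1-e^{-1/\varepsilon})\min\{p,2^\kappa Q\}$. Its distance from $p$ is therefore at most $2\varepsilon$. ∎

**Proof of Fact 4.** Fix $\delta\in(0,1)$ and take $\ell$ copies, with $\ell$ large. Permute them using the common randomness, and run the given protocol on $\lfloor(1-\delta)\ell/n\rfloor$ independent blocks. For the remaining $\ell'=\delta\ell+O(n)$ copies, Alice samples the outputs from $p_{MN|YZ}$ and sends them in full. The resulting law $Q$ is invariant under permutations, and uses only letters in the support of $p$.

Let $p_*$ be the least positive probability of $p$. Fix a type on the support of $p$ whose letter counts are within $\ell^{2/3}$ of $\ell p$. With probability at least $1/2$, the letter counts from the blocks are within $\ell^{2/3}$ of $(\ell-\ell')p$. The missing counts are then nonnegative, and the remaining copies supply them with probability at least $p_*^{\ell'}$.

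Both $Q$ and $p^\ell$ are uniform on each type class. Hence $p^\ell\le2p_*^{-\ell'}Q$ outside a set of vanishing $p^\ell$-probability. Fact 3 gives $\mathrm{Rate}(p)\le C/n+O_p(\delta)$. Let $\delta\to0$. ∎
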